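# A Neyman–Pearson Limit for Wireless Human-Machine Collaboration with Limited Control Authority

Claude

*Autonomous unpublished manuscript*

**Abstract**—In wireless human-machine collaboration (WHMC), a fast machine and a slow human operator control one plant over lossy links. Pang et al. gave a stability condition for this system in terms of one-step Lyapunov gains. We determine how far it can be improved for nonlinear plants with limited control authority. This means that the state gain of each machine slot, and the incremental gain of each human command, are bounded below. For independent packet losses, Markov human lags, retransmission delays and every moment of order $s\ge1$, we find a threshold beyond which no causal policy stabilizes any such plant. One plant in the class attains the threshold, using a machine that stops correcting at a prescribed floor.

The threshold becomes explicit when the human input is additive and the human loop has constant duration. For the first moment and a human downlink loss probability of at most $1/2$, the optimal growth factor per loop is the machine-only factor times the power of a Neyman–Pearson test between two Bernoulli laws. For every $s\ge1$ we obtain the exact growth exponent of long loops. Collaboration improves on the exponents of both single agents precisely when the downlink error exponent lies in an explicit interval. The Lyapunov-gain condition for the same moment misses this entire improvement, whatever policies are used.

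*Index Terms*—Wireless control, human-machine collaboration, converse bounds, hypothesis testing.

## I. Introduction

Industry 5.0 places remote human operators alongside automatic controllers. The two work on different time scales. A machine can act in every time slot, whereas a human decision takes many slots and must still cross an unreliable link.

Pang, Liu, Niyato, Quevedo, Vucetic and Li [1] modeled this situation by two wireless loops around one plant. They assume that a cost $V$ is multiplied in one slot by at most $\alpha_{HM}$, $\alpha_M$, $\alpha_H$ or $\alpha$, according to whether both loops, only the machine loop, only the human loop, or neither is closed. Their stability condition is

$$\mathbb E[\Omega^{L}]\,\Lambda<1,\qquad \Omega=p\alpha+(1-p)\alpha_M,\quad \Lambda=p\alpha_H+(1-p)\alpha_{HM}.\tag{1}$$

Here $p$ is the probability that the machine loop is open, and $L$ is the time between delivered human commands.

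Condition (1) takes the four gains as given, but they cannot be designed separately. A human command is computed from an old measurement. Before it arrives, the machine makes a random number of corrections that the operator has not seen. A more forceful machine thus leaves the operator less certain about what remains to be corrected. This paper computes the cost of that conflict.

### A. Related Work

*1) Stability of WHMC:* The analysis in [1] develops Lyapunov-gain and cycle-cost methods for single-controller systems [3], [4]. These methods give sufficient conditions for fixed policies. The recent overview [2] lists the fundamental limits of WHMC as an open challenge. Spectral-radius tests for Markov-modulated gains are standard [5], and we use one as a benchmark.

*2) Limits of control over unreliable links:* Ranade and Sahai [6] characterize moment stabilizability of a scalar plant with one controller and multiplicative actuation noise. Vaidya and Elia [7] give mean-square necessary conditions for nonlinear plants. Stabilization by local and remote controllers is characterized in [8], [9] for linear plants with quadratic cost, where the local controller has reliable access to the plant. In our setting both agents are unreliable, one is delayed, and control authority is bounded.

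*3) Fast and slow controllers:* Nakahira et al. [10] show how a fast inaccurate layer and a slow accurate layer complement each other under delay and quantization. Goel et al. [11] study control on two time scales. Our question concerns a different coupling, in which the packet losses of the fast layer create the uncertainty faced by the slow layer.

*4) Analytical tools:* We borrow base-stock policies from inventory theory [12], the tail-mean functional known as conditional value-at-risk [13], and the use of binary tests in converse bounds [14]. The asymptotics of such tests are classical [15], [16]. What is new, to our knowledge, is the solution of the two-agent control problem and its reduction to a test.

### B. Motivation

A system may fail (1) because its policies are poor, because the condition is conservative, or because stabilization is impossible. To separate these explanations, we ask three questions.

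1. Which parameters rule out stabilization by every pair of policies?
2. How reliable must the human downlink be for an old observation to remain useful?
3. Can one-step Lyapunov gains certify the performance of the best policies?

### C. Contributions

All results concern $V(\mathbf x)=|\mathbf x|^s$ with $s\ge1$, independent packet losses, and plants satisfying Assumption 1 below.

1. **An attained converse.** For Markov lags and retransmission delays, Theorem 1 gives a threshold that no causal policy can pass on any plant in the class. An explicit plant attains it. The main step shows that a nonincreasing floor is the optimal machine strategy on this plant.

2. **The value of an old observation.** Theorem 2 expresses the best improvement in a loop of given duration through the power of a binary test. The expression is exact for $s=1$ and is supplemented by two-sided bounds for $s>1$. For additive human input and long loops of constant duration, Theorem 3 gives the exact tradeoff between downlink reliability and growth rate.

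3. **An exponential gap for Lyapunov gains.** In the setting of Theorem 3, Proposition 1 shows that (1), applied with this $V$, never certifies a better exponent than the better single agent. Section IV gives a stabilizable system on which (1) fails for every policy.

**Outline.** Section II describes the system. Section III states the results, Section IV gives the separating example, and Section V concludes. Full proofs are in the appendices.

**Notations.** $|\cdot|$ is any fixed norm. The spectral radius is $\rho(\cdot)$, taken to be $\infty$ for a matrix with an infinite entry. We use $0\cdot\infty=0$. The binary relative entropy in nats is $D(u\|p)$, and $\mathcal Q$ is the standard Gaussian tail function.

## II. WHMC System

### A. Control System Dynamics

In each slot the machine acts first, followed by any delivered human command:

$$\tilde{\mathbf x}(t)=f(\mathbf x(t),u_M(t),\mathbf w(t)),\qquad 
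\mathbf x(t+1)=\begin{cases}g(\tilde{\mathbf x}(t),u_H(t)),&\text{if a command is delivered,}\\ \tilde{\mathbf x}(t),&\text{otherwise.}\end{cases}$$

The state has any finite dimension, and $\mathbf x(0)\ne\mathbf 0$ is fixed. The machine input lies in a set $\mathcal U$ containing $0$. The disturbance $\mathbf w$ is independent of the losses and delays.

**Assumption 1 (Limited Control Authority).** There are constants $0\le a_M<a$ and $0<c\le1$ such that, for all arguments,

$$|f(\mathbf x,0,\mathbf w)|\ge a|\mathbf x|,\qquad |f(\mathbf x,u,\mathbf w)|\ge a_M|\mathbf x|,\qquad |g(\mathbf x,u)-g(\mathbf x',u)|\ge c|\mathbf x-\mathbf x'|.$$

The first two inequalities reverse the machine gain bounds of [1], as a converse requires. The third holds with $c=1$ for every additive human input $g(\mathbf x,u)=\mathbf x+\mathbf Bu$. Values $c<1$ allow interventions, such as braking, that help without knowledge of the state.

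The *extremal plant* is

$$f(\mathbf x,u,\mathbf w)=(a-u)\mathbf x,\qquad \mathcal U=[0,a-a_M],\qquad g(\mathbf x,\mathbf u)=c(\mathbf x-\mathbf u).\tag{2}$$

### B. Wireless Control Loops

*1) Machine control loops:* In each slot the machine loop is open with probability $p\in(0,1)$, independently across slots. An open loop applies $u_M=0$.

*2) Human control loops:* Loop $n$ starts at time $t_n$, with $t_0=0$, and lasts

$$\tau_n=t_{n+1}-t_n=\tau_{SH}(n)+\tau_H(n)+1$$

slots. The command is sent in the last slot. It is lost with probability $q\in(0,1)$, independently across loops.

The lags $\tau_H(n)$, $n\ge-1$, form an irreducible Markov chain on a finite set $\mathcal S$ of positive integers, with transition matrix $\mathbf M$. The uplink delays $\tau_{SH}(n)\ge1$ are i.i.d. For some integer $N\ge1$ and some $\Theta<1$, they satisfy

$$\mathbb P[\tau_{SH}>k+N]\le\Theta\,\mathbb P[\tau_{SH}>k],\qquad k\ge0.\tag{3}$$

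This covers bounded delays and the three hybrid automatic repeat request (HARQ) schemes of [1]. The two loss sequences, the lags and the uplink delays are mutually independent. We write

$$\pi_{ij}(k)=[\mathbf M]_{i,j}\,\mathbb P[\tau_{SH}=k-j-1]$$

for the probability that a loop has lag $j$ and duration $k$, given previous lag $i$. The shortest possible duration is $\tau_{\min}\ge3$.

### C. Control Algorithms

Let $\mathcal F_n$ be generated by $\tau_H(-1)$, all losses and delays before $t_n$, an independent shared random seed, and the entire disturbance sequence. Revealing the disturbance only strengthens the converse.

A *causal policy* consists of measurable rules of the following form in loop $n$.

- The **machine input** depends on $\mathcal F_n$, the elapsed time, and which machine slots have been open so far. In particular, it may depend on the current state.
- The **human command** depends on $\mathcal F_n$, $\tau_{SH}(n)$ and $\tau_H(n)$.

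Thus the machine does not know when the current loop will end, and the human does not see the machine's losses during that loop. The static policies of [1] are included.

## III. Stability Analysis

Fix $s\ge1$ and set

$$\alpha=a^s,\quad \alpha_M=a_M^s,\quad \Omega=p\alpha+(1-p)\alpha_M,\quad \kappa=q+(1-q)c^s,\quad \delta=q/\kappa.$$

For $c=1$ we have $\kappa=1$ and $\delta=q$.

### A. Analysis of One Human Control Loop

Let $\xi_1,\xi_2,\dots$ be i.i.d., equal to $1$ with probability $p$ and to $a_M/a$ otherwise. Call a process $Z$ *feasible* if $Z_0=1$, each $Z_k$ is a function of $\xi_1,\dots,\xi_k$, and $Z_k\ge\xi_kZ_{k-1}$. Such a process describes the state norm within a loop, divided by $a^k|\mathbf x(t_n)|$.

For a nonnegative random variable $X$ with finitely many values, define

$$R(X)=\min_{h\ge0}\ \mathbb E\big[\delta X^s+(1-\delta)|X-h|^s\big].$$

The two terms correspond to a lost and a delivered command. The correction $h$ cannot depend on the realization of $X$.

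A *floor* is a deterministic sequence $y$ with $1\ge y_1\ge y_2\ge\dots\ge0$. It defines

$$Z^y_0=1,\qquad Z_k^y=\max\{\xi_kZ^y_{k-1},\,y_k\},\qquad C_k(y)=\kappa\alpha^kR(Z_k^y).$$

On the extremal plant, the machine realizes $Z^y$ by correcting as much as it can without going below the floor. Indeed, $y_k\le Z^y_{k-1}$, so $Z^y$ is unchanged in an open slot and is multiplied by a number in $[a_M/a,1]$ in a closed slot. If the loop lasts $k$ slots, the human sends $a^kh\,\mathbf x(t_n)$, where $h$ attains $R(Z_k^y)$.

We call this a *floor policy*. A loop of duration $k$ multiplies the expected value of $|\mathbf x|^s$ by $C_k(y)$. Since $Z^y_k\ge\xi_1\cdots\xi_k$ and $h=0$ is allowed,

$$C_k(y)\ge q\alpha^k\mathbb E[(Z_k^y)^s]\ge q\Omega^k,\qquad C_k(0)\le\kappa\Omega^k.\tag{4}$$

**Lemma 1.** For any weights $\nu_k\in[0,\infty]$ and any feasible $Z$, there is a floor $y$ such that

$$\sum_{k\ge1}\nu_kR(Z_k^y)\le\sum_{k\ge1}\nu_kR(Z_k).$$

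*Proof.* See Appendix A. ∎

The lemma is not a pathwise comparison. The functional $R$ need not be monotone, because a larger but more predictable state can cost less.

### B. Stability Limit of WHMC

**Definition 1 (Moment Stability).** The system is *stable* if $\sum_{t\ge0}\mathbb E|\mathbf x(t)|^s<\infty$.

This is the summability requirement of [1] with the cost fixed to $V=|\cdot|^s$. The definition in [1] allows any Lyapunov-like cost, and our impossibility statements refer only to the fixed one.

*1) Stability condition:* For a family $\mathbf y=(y^i)_{i\in\mathcal S}$ of floors, indexed by the previous lag, let

$$[\mathbf K(\mathbf y)]_{i,j}=\sum_k\pi_{ij}(k)\,C_k(y^i),\qquad \rho^*=\inf_{\mathbf y}\rho(\mathbf K(\mathbf y)).$$

**Theorem 1.** Consider the system of Section II.

(i) If $\rho^*\ge1$, no causal policy stabilizes any plant satisfying Assumption 1.

(ii) If $\rho^*<1$, a floor policy stabilizes the extremal plant.

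(iii) If every loop lasts $k$ slots, then $\rho^*=\min_yC_k(y)$. The minimum of $\mathbb E|\mathbf x(nk)|^s$ over causal policies and plants satisfying Assumption 1 is $(\rho^*)^n|\mathbf x(0)|^s$.

*Proof.* (Main ideas) Within a loop, the normalized state norm is a feasible process. An interval-intersection argument shows that any human command does no better than subtracting a constant from this norm and scaling by $c$. Lemma 1 then replaces the process by a floor, and value iteration joins the loops. See Appendix B for the full proof. ∎

*2) Improvement over the Lyapunov-gain benchmark:* On the extremal plant, let the machine use full effort and let the human always send $\mathbf 0$. The four gain bounds of [1] then hold with equality, with $\alpha_H=c^s\alpha$ and $\alpha_{HM}=c^s\alpha_M$. The growth factor per loop is

$$\rho_0=\rho(\mathbf K_0),\qquad [\mathbf K_0]_{i,j}=\kappa\sum_k\pi_{ij}(k)\,\Omega^k.$$

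For i.i.d. durations, summing a geometric series shows that (1), with its expectation finite, is equivalent to

$$(q+(1-q)\Lambda)\,\mathbb E[\Omega^{\tau}]<1.\tag{5}$$

In comparison, $\rho_0=(q+(1-q)\Lambda/\Omega)\,\mathbb E[\Omega^\tau]$. The difference is that (1) charges the delivery slot both $\Omega$ and $\Lambda$. The derivation of (1) also factors expectations across cycles, which is not exact for correlated lags. We therefore use its standard Markov-jump counterpart $\rho_0$ as the benchmark.

The best improvement factor for a loop of duration $k$ is

$$\Gamma_k=\frac{\min_yC_k(y)}{\kappa\Omega^k}\in[\delta,1].$$

Let $p'=p\alpha/\Omega>p$. Let $\beta_k(\epsilon)$ be the largest power of a randomized test, at level $\epsilon$, of $\mathrm{Bern}(p)^{\otimes k}$ against $\mathrm{Bern}(p')^{\otimes k}$. Define

$$B_k=\begin{cases}\beta_k(\delta),&\delta\le1/2,\\ 1-2(1-\delta)\big(1-\beta_k(1/2)\big),&\delta>1/2.\end{cases}$$

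**Theorem 2.**

(i) We have $\rho_0\inf_{k\ge\tau_{\min}}\Gamma_k\le\rho^*\le\rho_0$. For constant duration $k$, $\rho^*=\Gamma_k\rho_0$.

(ii) If $s=1$, then $\Gamma_k=B_k$, and a constant floor attains this value.

(iii) For every $s\ge1$ and $\epsilon\in(0,1]$,

$$\frac{\beta_k(\epsilon)}{\big(1+2(\epsilon/\delta)^{1/s}\big)^s}\le\Gamma_k\le B_k.$$

*Proof.* See Appendix C. ∎

In particular, for $s=c=1$, $q\le1/2$ and constant duration $k$,

$$\boxed{\rho^*=\Omega^k\,\beta_k(q).}\tag{6}$$

An operator who saw the current state would achieve $\Omega^kq$. Delay replaces the level $q$ of the test by its power. The best team performs as though a perfectly informed operator lost packets exactly on the fraction $q$ of loops in which the machine did worst.

**Corollary 1.** Let $s\ge1$ and $D=D(p'\|p)$.

(i) For fixed $a,a_M,c,p,q$ and $s$, there are $A,\gamma>0$ such that $1-\Gamma_k\le Ae^{-\gamma k}$ for all $k$. Hence $\rho^*\ge(1-Ae^{-\gamma\tau_{\min}})\rho_0$ for every lag chain and uplink delay law.

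(ii) Suppose $a_M>0$ and let $\sigma^2=p'(1-p')\ln^2(\alpha/\alpha_M)$. As $k\to\infty$, uniformly in $\delta\in(0,1/2]$,

$$\Gamma_k=\mathcal Q\!\left(\frac{\ln(1/\delta)-kD}{\sigma\sqrt k}\right)+o(1).$$

*Proof.* See Appendix C. ∎

At fixed link reliability, the benchmark is therefore unimprovable for long lags, up to an exponentially small relative error. To keep an observation useful when $c=1$, the loss probability must fall by a factor of about $e^{D}$ for each additional slot of lag.

*3) Reliability–lag tradeoff:* Let $c=1$, let every loop last $k$ slots, and let $q=e^{-k\eta}$. On the extremal plant, the machine alone achieves the growth exponent $\ln\Omega$ per slot. The human alone achieves $\ln\alpha-\eta$.

**Theorem 3.** In this setting, for every $s\ge1$ and $\eta>0$,

$$\lim_{k\to\infty}\frac{\ln\rho^*}{k}=\begin{cases}\ln\Omega,&\eta\le D(p'\|p),\\ u_\eta\ln\alpha+(1-u_\eta)\ln\alpha_M-\eta,&D(p'\|p)<\eta<\ln(1/p),\\ \ln\alpha-\eta,&\eta\ge\ln(1/p),\end{cases}$$

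where $u_\eta\in(p',1)$ solves $D(u_\eta\|p)=\eta$. The middle range is nonempty exactly when $a_M>0$. In that range the limit is strictly smaller than both single-agent exponents.

*Proof.* See Appendix D. ∎

One might hope to certify the middle range by inserting the gains of a better policy into (1). The next result rules this out.

**Proposition 1.** Let $c=1$ and let every loop last $k$ slots. Take any plant satisfying Assumption 1 and any causal policy. Suppose the four gain bounds of [1] hold almost surely for $V=|\cdot|^s$, with constants $\hat\alpha_{HM},\hat\alpha_M,\hat\alpha_H,\hat\alpha$. Form $\hat\Omega$ and $\hat\Lambda$ from them as in (1). Then the left side of (5) satisfies

$$(q+(1-q)\hat\Lambda)\,\hat\Omega^k\ \ge\ \min\left\{\frac{q\alpha^k}{4^s},\ \frac{(1-q)\min\{p,1-p\}\,\alpha}{(2k)^s}\,\Omega^k\right\}.\tag{7}$$

*Proof.* See Appendix E. ∎

For $q=e^{-k\eta}$, the right side of (7) has exponent $\min\{\ln\Omega,\ln\alpha-\eta\}$. Throughout the middle range of Theorem 3, it exceeds $\rho^*$ by a factor exponential in $k$.

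*4) Special case of a deadbeat machine:* Let $a_M=0$ and $s=c=1$. Then $p'=1$ and $\beta_k(\epsilon)=\min\{1,\epsilon p^{-k}\}$. For constant duration and $q\le1/2$,

$$\rho^*=a^k\min\{p^k,q\},$$

so the team is exactly as good as its better member. For Markov lags with $p^{\tau_{\min}}\le\min\{q,1/2\}$, Theorem 2 gives $\rho^*=\rho_0$. The extremal plant is then stabilizable if and only if $pa<1$, which is the machine-only condition.

### C. Numerical Examples

Both examples use the extremal plant with $s=c=1$.

*1) Full effort can destabilize.* Take $a=2$, $a_M=1$, $p=1/4$, $q=1/5$ and duration $3$. Under full machine effort, the state is multiplied by $8,4,2,1$ with probabilities $\frac1{64},\frac9{64},\frac{27}{64},\frac{27}{64}$.

| Policy | Growth factor per loop |
|---|---|
| Machine alone | $1.953$ |
| Human alone | $1.600$ |
| Full machine effort with the best human command | $1.028$ |
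| Optimum (6), attained by the floor $y\equiv1/4$ | $0.775$ |

The machine stabilizes the system by withholding its third correction.

*2) Random durations can require a decreasing floor.* Take $a=2$, $a_M=0$, $p=0.6$ and $q=0.05$. Let the durations be i.i.d., equal to $3$ with probability $0.99$ and to $13$ otherwise. By (11) in Appendix C, a constant floor $y$ gives the growth factor

$$y\,q\,\mathbb E[2^\tau]+(1-y)\,\mathbb E[1.2^\tau]\approx4.49y+1.82(1-y)>1.$$

The floor $(1,1,1,0,0,\dots)$ gives $0.99\cdot8q+0.01\cdot2^{13}p^{10}\approx0.891$. Here the machine waits three slots for the operator and then takes over.

## IV. Proof of Concept Example

### A. Setup

Take the extremal plant with $s=c=1$, $a=2$, $a_M=1$ and $p=1/4$. The state doubles in an open slot, and the machine can at best hold it still. Let every loop last $k\ge24$ slots, with $k$ divisible by $4$, and let $q=3^{-k/2}$.

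The machine applies full effort in its first $k/4$ closed slots and then stops. The human sends $h\,\mathbf x(t_n)$ with $h=2^{3k/4}$.

### B. WHMC System Stability

Let $O$ be the number of open slots in a loop. Before the command, the state has been multiplied by $\max\{2^O,h\}$. Since $\mathbb E[9^O]=3^k$, the growth factor per loop is

$$qh+\mathbb E[(2^O-h)^+]\le qh+(2/9)^{3k/4}\,\mathbb E[9^O]=2\left(\frac{2^{3/4}}{\sqrt3}\right)^k\le\frac{2^{19}}{3^{12}}<1.$$

The system is therefore stable. The rate $2^{3/4}/\sqrt3\approx0.971$ per slot is asymptotically optimal by Theorem 3, because $\eta=\frac12\ln3=D(\frac34\|\frac14)$ and $p'=2/5$.

Neither agent can stabilize the plant alone, since their factors are $(5/4)^k$ and $(2/\sqrt3)^k$. Moreover, the right side of (7) is

$$\min\left\{\tfrac14(2/\sqrt3)^k,\ \frac{(1-q)(5/4)^k}{4k}\right\}>2.$$

Thus condition (1) with $V=|\cdot|$ fails for every causal policy, including the stabilizing one.

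## V. Conclusions

We have found the exact moment-stability limit of WHMC over the class of plants with limited control authority. On the extremal plant, the optimal machine limits its own corrections so that an old human command remains accurate. For additive human input and constant durations, a binary hypothesis test determines the exponent of the resulting gain, which one-step Lyapunov bounds on the same moment cannot detect.

The converse holds for every plant in the class. Attainment is shown for the extremal plant, with agents that know the elapsed time, the state at the start of the loop, and the previous lag. Correlated packet losses and plants that satisfy Assumption 1 only locally are not covered.

## Appendix A: Proof of Lemma 1

We have $Z_k\ge1$ with positive probability, so $R(Z_k)>0$. The claim is therefore trivial if a weight is infinite. We first treat $s>1$, a finite horizon $T$, and positive weights $\nu_1,\dots,\nu_T$.

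*Step 1: Preliminaries.* Write $\ell(z,h)=\delta z^s+(1-\delta)|z-h|^s$. For $h\ge0$, this is strictly convex in $z\ge0$. Its minimizer is $\mu h$, where $\mu\in(0,1)$ solves $\delta\mu^{s-1}=(1-\delta)(1-\mu)^{s-1}$.

Let $m(X)$ be the minimizer of $h\mapsto\mathbb E|X-h|^s$. It is the unique zero of $\mathbb E[\psi(X-h)]$, where $\psi(u)=\operatorname{sgn}(u)|u|^{s-1}$ is strictly increasing. Hence $m$ fixes constants and is positively homogeneous. Also, $m(X)<m(X')$ whenever $X\le X'$ and $\mathbb P[X<X']>0$.

Minimize $\sum_{k\le T}\nu_k\mathbb E\,\ell(Z_k,h_k)$ jointly over feasible $Z$ and $h\ge0$. This is a continuous coercive function on a closed finite-dimensional set, so a minimizer exists. Fix its component $h$.

*Step 2: The machine's best response.* Put $J_{T+1}=0$. For $k=T,\dots,1$ and $z\ge0$, define

$$H_k(z)=\nu_k\ell(z,h_k)+J_{k+1}(z),\qquad b_k=\arg\min_{z\ge0}H_k(z),\qquad J_k(z)=\mathbb E\,H_k(\max\{\xi_kz,b_k\}).$$

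By backward induction, $H_k$ is continuous, coercive and strictly convex. The function $J_k$ is convex, nondecreasing, and constant on $[0,b_k]$. Since $J_{k+1}$ is nondecreasing,

$$b_k\le\mu h_k.\tag{8}$$

Every feasible process satisfies $\mathbb EH_k(Z_k)\ge\mathbb EJ_k(Z_{k-1})$. Summing over $k$ shows that its cost is at least $J_1(1)$. Equality holds for

$$Z_k=\max\{\xi_kZ_{k-1},b_k\}.$$

This process and $h$ form a joint minimizer, so $h_k=m(Z_k)>0$.

*Step 3: The levels $b_k$ form a floor.* First, $\mathbb P[Z_k>b_k]>0$. Otherwise $h_k=m(b_k)=b_k$, contradicting (8). For $k=1$ this gives $b_1<1$.

Suppose that $b_{k+1}>b_k$. Since $J_{k+1}$ is constant on $[0,b_{k+1}]$, the point $b_k$ is a local minimizer of $\ell(\cdot,h_k)$ on $[0,\infty)$. By convexity, $b_k=\mu h_k>0$.

Set $\lambda=b_{k+1}/b_k>1$. Since $Z_k\ge b_k$,

$$Z_{k+1}=\max\{\xi_{k+1}Z_k,\lambda b_k\}\le\lambda Z_k,$$

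with strict inequality on $\{Z_k>b_k\}$. Therefore $h_{k+1}<\lambda h_k$. Now (8) gives

$$b_{k+1}\le\mu h_{k+1}<\lambda\mu h_k=b_{k+1},$$

a contradiction. Hence $(b_1,\dots,b_T,0,0,\dots)$ is a floor, and it is optimal.

*Step 4: Limits.* The set of floors is compact in the product topology. For fixed $\delta$, the quantity $R(X)$ is jointly continuous in $s$ and the finitely many values of $X$.

For $s\ge1$ and nonnegative weights, apply the case just proved with exponent $s+1/l$ and weights $\nu_k+1/l$. A subsequential limit of the floors as $l\to\infty$ proves the claim for horizon $T$.

Finally, take a subsequential limit $y$ of these floors as $T\to\infty$. Every partial sum of $\sum_k\nu_kR(Z_k^y)$ is at most the full sum for the given feasible process. This proves the lemma. ∎

## Appendix B: Proof of Theorem 1

Write $V_n=|\mathbf x(t_n)|^s$ and $i_n=\tau_H(n-1)$. For $\mathbf v\in[0,\infty]^{\mathcal S}$, define

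$$(\mathcal T\mathbf v)_i=\min_y\sum_{j,k}\pi_{ij}(k)\,C_k(y)\,v_j.$$

The minimum exists because the sum is lower semicontinuous on the compact set of floors.

*Step 1: One loop.* Condition on $\mathcal F_n$ and suppose $V_n>0$. Let $\tilde{\mathbf x}_k$ be the state produced by $k$ slots of the machine's rule for loop $n$, without a human command. It is a function of the first $k$ machine outcomes. These outcomes are independent of $(\tau_n,i_{n+1})$ and of the human packet loss. By Assumption 1, the process

$$Z_k=\frac{|\tilde{\mathbf x}_k|}{a^k|\mathbf x(t_n)|}$$

is feasible.

Condition also on $(\tau_n,i_{n+1})=(k,j)$, which fixes the command $u$. To each possible value $\mathbf z$ of $\tilde{\mathbf x}_k$, attach the closed interval with center $|\mathbf z|$ and radius $|g(\mathbf z,u)|/c$. Any two of these intervals meet, because

$$|g(\mathbf z,u)|+|g(\mathbf z',u)|\ge c|\mathbf z-\mathbf z'|\ge c\,\big||\mathbf z|-|\mathbf z'|\big|.$$

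Finitely many pairwise intersecting intervals have a common point $h'$. We may take $h'\ge0$, since all centers are nonnegative. Thus $|g(\tilde{\mathbf x}_k,u)|\ge c\big||\tilde{\mathbf x}_k|-h'\big|$, and the conditional expectation of $V_{n+1}$ is at least

$$q\,\mathbb E|\tilde{\mathbf x}_k|^s+(1-q)c^s\,\mathbb E\big||\tilde{\mathbf x}_k|-h'\big|^s\ge\kappa\alpha^kR(Z_k)\,V_n.$$

The same process $Z$ serves for all $(k,j)$. Lemma 1 with $\nu_k=\kappa\alpha^k\sum_j\pi_{i_nj}(k)v_j$ now yields

$$\mathbb E[v_{i_{n+1}}V_{n+1}\mid\mathcal F_n]\ge(\mathcal T\mathbf v)_{i_n}V_n.\tag{9}$$

This inequality also holds when $V_n=0$.

*Step 2: Proof of (i).* Let $\mathbf v^{(0)}=\mathbf 1$ and $\mathbf v^{(m+1)}=\mathbf 1+\mathcal T\mathbf v^{(m)}$. Since $\mathcal T$ is monotone, this sequence increases to a limit $\mathbf v$. Induction on $m$ using (9) gives, for all $n$,

$$\mathbb E\Big[\sum_{l=0}^mV_{n+l}\,\Big|\,\mathcal F_n\Big]\ge v^{(m)}_{i_n}V_n.$$

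Suppose the system is stable. Then $v_i<\infty$ for every $i$ with $\mathbb P[i_0=i]>0$. By (4),

$$v_i\ge q\sum_{j,k}\pi_{ij}(k)\Omega^kv_j,$$

so irreducibility makes every $v_j$ finite.

For fixed $i$, consider the sets

$$\Big\{y:\ 1+\sum_{j,k}\pi_{ij}(k)C_k(y)v_j^{(m)}\le v_i\Big\},\qquad m\ge0.$$

They are nonempty, compact and decreasing in $m$. Choose $y^i$ in their intersection. Monotone convergence gives $\mathbf 1+\mathbf K(\mathbf y)\mathbf v\le\mathbf v$. Hence $\mathbf K(\mathbf y)$ is finite and

$$\rho(\mathbf K(\mathbf y))\le1-1/\max_iv_i<1.$$

*Step 3: Proof of (ii).* Choose $\mathbf y$ with $\rho(\mathbf K(\mathbf y))<1$, and use the floor $y^{i_n}$ in loop $n$. Then

$$\mathbb E[V_{n+1}\mathbf 1\{i_{n+1}=j\}\mid\mathcal F_n]=[\mathbf K(\mathbf y)]_{i_n,j}V_n,$$

so $\sum_n\mathbb EV_n<\infty$.

It remains to bound the cost inside a loop. Fix the previous lag $i$, and write $\mathbb P_i$ for the law of the duration $\tau$. Put $e_k=\alpha^k\mathbb E[(Z_k^{y^i})^s]$. The conditional expected cost of the loop is $V_n\sum_{k\ge0}\mathbb P_i[\tau>k]e_k$.

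By (4), $\sum_k\mathbb P_i[\tau=k]e_k<\infty$. Feasibility gives $e_{k+1}\ge\Omega e_k$. For $k>\max\mathcal S$, condition (3) therefore implies

$$(1-\Theta)\,\mathbb P_i[\tau>k]\,e_k\le\sum_{l=1}^N\Omega^{-l}\,\mathbb P_i[\tau=k+l]\,e_{k+l}.$$

The right side is summable in $k$. The expected cost of loop $n$ is thus at most a constant times $\mathbb EV_n$, which proves stability.

*Step 4: Proof of (iii).* For constant duration, $\mathbf K$ is the scalar $C_k(y)$. Iterating (9) gives the lower bound, and the minimizing floor attains it on the plant (2). ∎

## Appendix C: Proofs of Theorem 2 and Corollary 1

*Theorem 2(i).* By the definition of $\Gamma_k$ and by (4), we have the entrywise bounds

$$\mathbf K(\mathbf y)\ge\Big(\inf_{k\ge\tau_{\min}}\Gamma_k\Big)\mathbf K_0,\qquad \mathbf K(\mathbf 0)\le\mathbf K_0.$$

The spectral radius is monotone on nonnegative matrices. The case of constant duration follows from Theorem 1(iii).

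*Theorem 2(ii) and the upper bound in (iii).* The likelihood ratio of the test is

$$W=\alpha^k(\xi_1\cdots\xi_k)^s/\Omega^k.$$

A test is a function $\chi$ of the outcomes with values in $[0,1]$ and $\mathbb E\chi\le\epsilon$. Its power is $\mathbb E[\chi W]=\int_0^\infty\mathbb E[\chi\mathbf 1\{W>\theta\}]\,d\theta$. Placing the mass of $\chi$ on the largest values of $W$ maximizes every integrand at once. Hence

$$\beta_k(\epsilon)=\int_0^\infty\min\{\mathbb P[W>\theta],\epsilon\}\,d\theta.\tag{10}$$

Let $R_1$ denote $R$ with exponent $1$ and the same $\delta$. We have

$$\mathbb E|X-h|=\int_0^h\mathbb P[X\le\theta]\,d\theta+\int_h^\infty\mathbb P[X>\theta]\,d\theta.$$

A median $h$ selects the smaller of the two integrands at almost every level. Therefore

$$R_1(X)=\int_0^\infty\phi(\mathbb P[X>\theta])\,d\theta,\qquad \phi(u)=\delta u+(1-\delta)\min\{u,1-u\}.\tag{11}$$

For a floor $y$, set $X=\alpha^k(Z^y_k)^s/\Omega^k\ge W$. Since $|z-h|^s\le|z^s-h^s|$ for $z,h\ge0$,

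$$C_k(y)/(\kappa\Omega^k)\le R_1(X),$$

with equality when $s=1$. Constant floors produce $X=\max\{W,\lambda\}$ for every $\lambda\in[0,\max W]$. It thus suffices to show that $R_1(X)\ge B_k$ for all $X\ge W$, with equality for one such $\lambda$.

Suppose $\delta\le1/2$. Then $\phi(u)\ge\min\{u,\delta\}$, with equality for $u\le\delta$ and for $u=1$. Equations (10) and (11) give $R_1(X)\ge\beta_k(\delta)$. Equality holds for $\lambda=\min\{\theta\ge0:\mathbb P[W>\theta]\le\delta\}$.

Suppose $\delta>1/2$. Then $\phi(u)=(2\delta-1)u+2(1-\delta)\min\{u,1/2\}$ is increasing, so $X=W$ is optimal. Since $\mathbb EW=1$, its value is $2\delta-1+2(1-\delta)\beta_k(1/2)=B_k$.

*The lower bound in Theorem 2(iii).* Let $Z=Z_k^y$ and $R=R(Z)$, and let $h$ attain $R$. Take $\zeta\sim\mathrm{Bern}(1-\delta)$ independent of the outcomes. With $\|\cdot\|_s$ denoting the $L^s$ norm, $R=\|Z-\zeta h\|_s^s$.

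Optimality of $h$ gives $\|Z-h\|_s\le\|Z\|_s$. Hence $h\le2\|Z\|_s\le2(R/\delta)^{1/s}$. For any test $\chi$ of level $\epsilon$, Minkowski's inequality gives

$$\|\chi^{1/s}Z\|_s\le\|Z-\zeta h\|_s+\epsilon^{1/s}h\le R^{1/s}\big(1+2(\epsilon/\delta)^{1/s}\big).$$

Raise this to the power $s$, use $\alpha^kZ^s/\Omega^k\ge W$, and maximize over $\chi$.

*Corollary 1.* Let $\mathbb P'$ be the law under $p'$. For every $\lambda>0$,

$$\mathbb P'[W>1/\epsilon]\le\beta_k(\epsilon)\le\lambda\epsilon+\mathbb P'[W>\lambda].\tag{12}$$

The first inequality holds because $\mathbb P[W>1/\epsilon]\le\epsilon$. The second follows by splitting $\mathbb E[\chi W]$ at $W=\lambda$.

Under $\mathbb P'$, the variable $\ln W$ is a sum of $k$ bounded i.i.d. terms with mean $D>0$. For (i), take $\epsilon=e^{-kD/2}$ in Theorem 2(iii), and apply (12) and Hoeffding's inequality.

For (ii), use $\epsilon=\delta/k$ for the lower bound. Use $\epsilon=\delta$ and $\lambda=1/(k\delta)$ for the upper bound. This gives

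$$\frac{\mathbb P'[\ln W>\ln(1/\delta)+\ln k]}{(1+2k^{-1/s})^s}\le\Gamma_k\le\frac1k+\mathbb P'[\ln W>\ln(1/\delta)-\ln k].$$

Each term of $\ln W$ has variance $\sigma^2>0$. The central limit theorem holds uniformly in the threshold, and $\ln k=o(\sqrt k)$. ∎

## Appendix D: Proof of Theorem 3

For large $k$ we have $q\le1/2$. Theorem 2 with $\epsilon=q$ gives

$$3^{-s}\,\Omega^k\beta_k(q)\le\rho^*\le\Omega^k\beta_k(q).$$

If $a_M=0$, then $\Omega^k\beta_k(q)=\alpha^k\min\{p^k,q\}$ and $D(p'\|p)=\ln(1/p)$, which proves the claim.

Let $a_M>0$, and let $P_l$ be the probability of exactly $l$ open slots. A test of level $q$ puts mass at most $\min\{q,P_l\}$ on this event, and can attain that mass for any single $l$. Thus $\Omega^k\beta_k(q)$ lies between the maximum and the sum of the $k+1$ numbers

$$\min\{q,P_l\}\,\alpha^l\alpha_M^{k-l},\qquad 0\le l\le k.$$

Put $F(u)=u\ln\alpha+(1-u)\ln\alpha_M$, and note that $F(u)-D(u\|p)=\ln\Omega-D(u\|p')$. The standard estimate

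$$\frac{e^{-kD(l/k\|p)}}{k+1}\le P_l\le e^{-kD(l/k\|p)}$$

then gives

$$\lim_{k\to\infty}\frac{\ln\rho^*}{k}=\max_{0\le u\le1}\min\{F(u)-\eta,\ \ln\Omega-D(u\|p')\}.$$

Both entries increase on $[0,p']$. On $[p',1]$ the first strictly increases, the second strictly decreases, and their difference is $D(u\|p)-\eta$. In the three ranges of $\eta$, the maximizer is therefore $p'$, $u_\eta$ and $1$, respectively.

The middle range is nonempty because $p<p'<1$. In that range the value is

$$F(u_\eta)-\eta=\ln\Omega-D(u_\eta\|p'),$$

which is below both $\ln\alpha-\eta$ and $\ln\Omega$. ∎

## Appendix E: Proof of Proposition 1

Condition on $\mathcal F_0$. Every loss pattern of the first loop has positive probability, so the gain bounds hold on all of them. The first slot gives $\hat\alpha\ge\alpha$ and $\hat\alpha_M\ge\alpha_M$. Hence $\hat\Omega\ge\Omega$.

If $\hat\alpha_M\ge\alpha(1-1/k)^s$, then $\hat\Omega^k\ge\alpha^k(1-1/k)^{ks}\ge4^{-s}\alpha^k$, and (7) follows.

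Otherwise, let $\mathbf x\ne\mathbf 0$ be the state after $k-1$ open slots. Let $\mathbf z$ and $\mathbf z'$ be the states just before the human command when slot $k$ is open and closed, respectively. Assumption 1 gives $|\mathbf z|\ge a|\mathbf x|$. The pattern in which the command is lost gives $|\mathbf z'|\le a(1-1/k)|\mathbf x|$.

The command $u$ is the same in both cases, so

$$|g(\mathbf z,u)|+|g(\mathbf z',u)|\ge|\mathbf z-\mathbf z'|\ge a|\mathbf x|/k.$$

Therefore $\max\{\hat\alpha_H,\hat\alpha_{HM}\}\ge\alpha(2k)^{-s}$, and $\hat\Lambda\ge\min\{p,1-p\}\,\alpha(2k)^{-s}$. Together with $\hat\Omega\ge\Omega$, this proves (7). ∎
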